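\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Opt}{\mathtt{OPT}}
\newcommand{\Price}{\textsc{Price-Greedy}\xspace}
\newcommand{\PricePlus}{\textsc{Price-Greedy++}\xspace}
\newcommand{\Barrier}{\textsc{Barrier-Greedy}\xspace}
\newcommand{\Swap}{\textsc{Swap}\xspace}
\renewcommand{\emptyset}{\varnothing}

\title{Submodular Maximization Through Decreasing Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the guarantees of Badanidiyuru, Karbasi, Kazemi and Vondr\'ak for monotone submodular maximization under a $k$-matchoid and $\ell\le k$ knapsacks. They obtained the ratios $2(k+1+\epsilon)$ and $k+1+\epsilon$ by guessing the optimal value and minimizing a barrier function. We instead put a price on the knapsack cost, lower it geometrically, and make one swap at each price. The analysis is an induction on one linear inequality. It also gives better bounds: ratio $2(k+1)$ in time $O(nr^2\log r)$, and ratio $k+1+\epsilon$ in time $O(n^2r^2\epsilon^{-1}\log r)$, which saves a factor of $n$. Here $n$ is the number of elements and $r$ is the largest size of a feasible set.
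\end{abstract}

\section{Introduction}\label{sec:intro}

Barrier functions and Lagrange multipliers are two classical ways of moving a constraint into the objective. A barrier blows up at the boundary of the feasible region, whereas a multiplier charges the same price for every unit of a resource. In this paper, we show that for submodular maximization with knapsacks, a price that falls on a fixed schedule does the work of a barrier and is easier to analyze.

Let $\cN$ be a set of $n$ elements, let $f:2^\cN\to\mathbb{R}_{\ge0}$, and write $f(e\mid A)=f(A\cup\{e\})-f(A)$. The function $f$ is \textbf{monotone} and \textbf{submodular} if
\[ f(e\mid A)\ \ge\ f(e\mid B)\ \ge\ 0 \qquad\text{whenever } A\subseteq B \text{ and } e\notin B . \]
Given such a function, a $k$-matchoid $(\cN,\cI)$, and $\ell\le k$ non-negative additive costs $c_1,\dots,c_\ell$, the problem is to approximate
\begin{equation}\label{eq:problem}
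\Opt=\max\{f(S): S\in\cI,\ c_j(S)\le1 \text{ for all } j\in[\ell]\} .
\end{equation}
Let $r$ be the largest size of a feasible set. The main theorem of Badanidiyuru, Karbasi, Kazemi and Vondr\'ak \cite[Theorem~3 and Corollary~10]{BKKV} is that their algorithm \Barrier finds a $2(k+1+\epsilon)$-approximation in time $O(\frac{nr^2}{\epsilon}\log r\log\frac1\epsilon)$. By enumerating pairs of elements, they also reach the ratio $k+1+\epsilon$ in time $O(\frac{n^3r^2}{\epsilon}\log r\log\frac1\epsilon)$ \cite[Theorem~8 and Corollary~11]{BKKV}.

Their proof tracks the quotient $(\Omega-(k+1)f(S))/(1-\sum_j c_j(S))$, where $\Omega$ is a guess of $\Opt$. It computes separately how deletions and swaps change this quotient. The rate of decrease depends on the remaining budget, so the rates of different iterations are combined through the inequality of arithmetic and geometric means.

\paragraph{Contributions.}
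We prove both guarantees with a simpler algorithm and a simpler analysis. There is no guess of $\Opt$, no quotient, no separate lemma for deletions, and no averaging over iterations. One inequality (Lemma~\ref{lem:step}) shows that a Lagrangian stays above a fixed level while the price falls. Matchoids are handled directly, without a base-exchange theorem. The results are as follows.
\begin{itemize}
\item \Price has ratio $2k+1+\epsilon$ and runs in time $O(\frac{nr^2}{\epsilon}\log r)$. The choice $\epsilon=1$ already improves both the ratio and the time in the main theorem of \cite{BKKV}.
\item \PricePlus has ratio $k+1+\epsilon$ and runs in time $O(\frac{n^2r^2}{\epsilon}\log r)$. It enumerates single elements rather than pairs.
\end{itemize}

\paragraph{Paper Structure.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the two algorithms and their complete analysis. Section~\ref{sec:barrier}, on which nothing else depends, shows that our inequalities also give the guarantee for \Barrier itself.

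\section{Related Work}\label{sec:related}

Without knapsacks, the ratio $k+1$ for $k$ matroids is due to Fisher, Nemhauser and Wolsey \cite{FNW}. For large $k$, Singer and Thiery \cite{ST} recently obtained $k/2+o(k)$. With $\ell$ knapsacks, Badanidiyuru and Vondr\'ak \cite{BV} used a density threshold to get ratio about $k+2\ell+1$ for every $k$-system in nearly linear time, and Li et al.\ \cite{LFKK} lowered this to about $k+\frac74\ell+1$. Adding enumeration gives about $k+\ell+1$ \cite{LFKK,GBQ}. For $k$ matroids and one knapsack, Sarpatwar, Schieber and Shachnai \cite{SSS} obtained $(k+1)/(1-e^{-(k+1)})$ by greedy swaps in time $n^{O(k)}$. None of these results gives the bounds of \cite{BKKV} over the whole range $\ell\le k$, and we know of no earlier proof of those bounds other than the original one.

Several of our ingredients are borrowed. From \cite{BKKV} we keep the idea of adding up the knapsack costs and choosing a swap by a linear combination of value and cost. The weights $w_S$ below, and the rule of removing a lightest element from each circuit, are used there and earlier by Chekuri, Gupta and Quanrud \cite{CGQ}; see also Lee et al.\ \cite{LMNS}. Replacing a quotient by a difference with a parameter is the standard device of fractional programming \cite{Dinkelbach}. The counting by level sets in Lemma~\ref{lem:swap} is the classical argument for the matroid greedy algorithm \cite{Edmonds}.

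The closest precedent for our schedule is the distorted objective of Feldman \cite{Feldman} and Harshaw et al.\ \cite{HFWK}. They vary the relative weight of a submodular and a linear term over time, and Feldman does so precisely to remove a guessing step. Finally, partial enumeration is standard for knapsacks \cite{Sviridenko}, and Gu, Bian and Qian \cite{GBQ} use it with a single element. Our contribution is to run the swaps on such a schedule, and the invariant that results.

\section{Preliminaries and Notation}\label{sec:prelim}

We write $A+e$ and $A-e$ for $A\cup\{e\}$ and $A\setminus\{e\}$. For $u:\cN\to\mathbb{R}$, we write $u(A)=\sum_{e\in A}u(e)$.

\begin{definition}
A \emph{$k$-matchoid} $(\cN,\cI)$ is given by matroids $(\cN_i,\cI_i)$, $i\in[m]$, such that every element of $\cN$ lies in at least one and at most $k$ of the sets $\cN_i\subseteq\cN$. A set $S$ belongs to $\cI$ when $S\cap\cN_i\in\cI_i$ for all $i$.
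\end{definition}

An intersection of $k$ matroids is a special case. A set is \emph{feasible} if it satisfies all the constraints in \eqref{eq:problem}, and $S^*$ denotes an optimal set. We discard the elements that are infeasible on their own. We also assume $f(\emptyset)=0$, since an $\alpha$-approximation for $f-f(\emptyset)$ is one for $f$. Put
\[ M=\max_{e\in\cN}f(\{e\}) \qquad\text{and}\qquad \gamma=c_1+\dots+c_\ell . \]
Then $\Opt\le rM$ and $\gamma(S^*)\le k$, and a set $S$ that violates a knapsack has $\gamma(S)>1$.

As in \cite{BKKV}, running times treat $k$ as a constant and count each value or matroid query as one step, and the algorithms are given $r$. Any upper bound on the size of feasible sets may serve as $r$, so we assume $r\ge2$.

Fix an order on $\cN$. For a set $S$, define the non-negative weights
\[ w_S(e)=\begin{cases} f(e\mid\{a\in S:a<e\}) & \text{if } e\in S,\\ f(e\mid S)&\text{if } e\notin S.\end{cases} \]
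They satisfy
\begin{equation}\label{eq:w}
w_S(S)=f(S),\qquad w_S(A)\le f(A)\ \text{ if } |A\setminus S|\le1,\qquad w_S(S^*)\ge\Opt-f(S).
\end{equation}
The first relation is a telescoping sum. For the second, insert the elements of $A\cap S$ in order and then the remaining element, if any; by submodularity each marginal gain is at least the corresponding weight. For the third, $\Opt\le f(S\cup S^*)\le f(S)+w_S(S^*\setminus S)$.

\section{The Lagrangian and Our Algorithms}\label{sec:main}

For a \textbf{price} $\lambda\ge0$, the \textbf{Lagrangian} of a set is its value plus the worth of its unspent budget:
\[ L_\lambda(S)=f(S)+\lambda\,(1-\gamma(S)) . \]
At a high price, even the empty set has a large Lagrangian. We lower the price and use swaps to keep the Lagrangian large. Once the price is small or the budget is exceeded, the second term is small or negative, so $f(S)$ must be large.

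\subsection{The \textsc{Price-Greedy} Algorithm}

The step $\Swap(S,u)$ takes a set $S\in\cI$ and weights $u:\cN\to\mathbb{R}$, and works as follows.
\begin{enumerate}
\item Let $P=\{a\in S:u(a)>0\}$ and $P_i=P\cap\cN_i$.
\item For each $b\notin P$, let $J_b=\{i: b\in\cN_i,\ P_i+b\notin\cI_i\}$. For $i\in J_b$, let $a_i(b)$ minimize $u$ among the elements $a\in P_i$ with $P_i-a+b\in\cI_i$. The \emph{gain} of $b$ is $u(b)-\sum_{i\in J_b}u(a_i(b))$.
\item If no gain is positive, return $P$. Otherwise return $(P\setminus\{a_i(b):i\in J_b\})+b$ for an element $b$ of largest gain.
\end{enumerate}
The candidates for $a_i(b)$ form, together with $b$, the unique circuit of $P_i+b$ in the $i$-th matroid. There is at least one candidate because $\{b\}$ is independent. The returned set is in $\cI$ and has at most one element outside $S$.

\begin{algorithm}[htb!]
\caption{\Price}\label{alg:price}
\begin{algorithmic}[1]
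\STATE $S\gets\emptyset$, \ $\lambda\gets rM$, \ $B\gets$ a singleton of value $M$
\WHILE{$\lambda>M$ and $S$ is feasible}
\STATE $\lambda\gets(1-\epsilon/r)\,\lambda$
\STATE $S\gets\Swap(S,\,w_S-\lambda\gamma)$
\STATE \textbf{if} $S$ is feasible and $f(S)>f(B)$ \textbf{then} $B\gets S$
\ENDWHILE
\RETURN $B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$. For a monotone submodular function, a $k$-matchoid and $\ell\le k$ knapsacks, \Price (Algorithm~\ref{alg:price}) runs in time $O(\frac{nr^2}{\epsilon}\log r)$, makes $O(\frac{nr}{\epsilon}\log r)$ value queries, and returns a feasible set $B$ with
\begin{equation}\label{eq:main}
\Opt\le(k+1)f(B)+(k+\epsilon)M .
\end{equation}
Since $f(B)\ge M$, this is a $(2k+1+\epsilon)$-approximation.
\end{theorem}

We first analyze one swap for additive weights, and then translate the result to the Lagrangian.

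\begin{lemma}\label{lem:swap}
Let $S\in\cI$, $S'=\Swap(S,u)$ and $P=\{a\in S:u(a)>0\}$. Then
\[ u(S^*)\ \le\ r\,\big(u(S')-u(P)\big)+k\,u(P)\ \le\ (r+k)\,u(S')-r\,u(S) . \]
\end{lemma}

\begin{proof}
Let $\Delta\ge0$ be the gain of the inserted element, or $0$ if there is none. As $u$ is positive on $P$, we have $u(S')\ge u(P)+\Delta$. In particular $u(S')\ge u(P)\ge u(S)$, which gives the second inequality.

For $b\in\cN_i$, let $p_i(b)=u(b)$ if $b\in P$, let $p_i(b)=u(a_i(b))$ if $b\notin P$ and $i\in J_b$, and let $p_i(b)=0$ otherwise. Then
\begin{equation}\label{eq:charge}
u(b)\le\Delta+\sum_{i:\,b\in\cN_i}p_i(b)\qquad\text{for every } b\in\cN .
\end{equation}
If $p_i(b)>\theta\ge0$, then the set $\{a\in P_i:u(a)>\theta\}$ spans $b$ in the $i$-th matroid, since it contains either $b$ or the rest of the circuit of $b$. As $S^*\cap\cN_i$ is independent, it follows that
\[ |\{b\in S^*\cap\cN_i:p_i(b)>\theta\}|\ \le\ |\{a\in P_i:u(a)>\theta\}| . \]
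Integrating over $\theta\ge0$ gives $p_i(S^*\cap\cN_i)\le u(P_i)$. Summing \eqref{eq:charge} over $S^*$ now yields $u(S^*)\le r\Delta+\sum_i u(P_i)\le r\Delta+k\,u(P)$, and the first inequality follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S\in\cI$, $\lambda\ge0$ and $S'=\Swap(S,w_S-\lambda\gamma)$. Then
\[ (r+k)\,L_\lambda(S')\ \ge\ r\,L_\lambda(S)+\Opt-f(S) . \]
\end{lemma}

\begin{proof}
By \eqref{eq:w} and $\gamma(S^*)\le k$, the weights $u=w_S-\lambda\gamma$ satisfy
\begin{equation}\label{eq:u}
u(S)=L_\lambda(S)-\lambda,\qquad u(S')\le L_\lambda(S')-\lambda,\qquad u(S^*)\ge\Opt-f(S)-k\lambda .
\end{equation}
Substitute these into $u(S^*)\le(r+k)u(S')-r\,u(S)$. The term $-k\lambda$ appears on both sides and cancels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the value of the returned set, and define $U$ by
\[ (k+\epsilon)\,U=\Opt-(1-\epsilon)V . \]
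We claim that $L_\lambda(S)\ge U$ whenever the loop condition is tested. Initially $L_\lambda(\emptyset)=rM\ge\Opt\ge U$. Suppose that an iteration takes $(S,\lambda)$ to $(S',\lambda')$. Then $S$ is feasible, so $f(S)\le V$. Since $r\lambda'=(r-\epsilon)\lambda$, we have $r\,L_{\lambda'}(S)=(r-\epsilon)L_\lambda(S)+\epsilon f(S)$. Lemma~\ref{lem:step} at the price $\lambda'$ therefore gives
\[ (r+k)\,L_{\lambda'}(S')\ \ge\ (r-\epsilon)L_\lambda(S)+\Opt-(1-\epsilon)f(S)\ \ge\ (r-\epsilon)U+(k+\epsilon)U\ =\ (r+k)\,U , \]
which proves the claim.

Consider the final $S$ and $\lambda$. If $S$ is feasible, then $\lambda\le M$ and $L_\lambda(S)\le f(S)+\lambda\le V+M$. If not, then $\gamma(S)>1$, and $S$ has at most one element outside its feasible predecessor, so $L_\lambda(S)\le f(S)\le V+M$. In both cases $U\le V+M$, which is \eqref{eq:main}.

The price reaches $M$ within $\lceil\frac r\epsilon\ln r\rceil$ iterations. Each iteration starts with $|S|\le r$, so it takes $O(n)$ value queries to compute $w_S$, and $O(nr)$ matroid queries and other steps to compute the gains.
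\end{proof}

For $\epsilon=1$, which suffices for the ratio $2(k+1)$, the induction is just $(r+k)L_{\lambda'}(S')\ge(r-1)L_\lambda(S)+\Opt$. This recurrence has the fixed point $\Opt/(k+1)$.

\subsection{The \textsc{Price-Greedy++} Algorithm}

The error term in \eqref{eq:main} is small enough that one element of $S^*$ pays for almost all of it. For $a\in\cN$, define a \emph{reduced instance} with objective $g_a(S)=f(S+a)-f(\{a\})$ and ground set
\[ \{e\ne a:\ \{a,e\}\text{ is feasible and } f(\{e\})\le f(\{a\})\} . \]
A subset $S$ of this ground set is feasible when $S+a$ is feasible in \eqref{eq:problem}. This is again an instance of \eqref{eq:problem}, with the same bounds $k$ and $r$. Indeed, we contract $a$ in the matroids that contain it and rescale each remaining capacity $1-c_j(a)$ to $1$. A knapsack with no remaining capacity is dropped, since all remaining elements have zero cost in it.

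\begin{algorithm}[htb!]
\caption{\PricePlus}\label{alg:plus}
\begin{algorithmic}[1]
\FOR{$a\in\cN$}
\STATE $B_a\gets$ the output of \Price on the reduced instance of $a$ (or $\emptyset$ if it has no elements)
\ENDFOR
\RETURN the most valuable of the sets $B_a+a$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plus}
In the setting of Theorem~\ref{thm:main}, \PricePlus (Algorithm~\ref{alg:plus}) finds a $(k+1+\epsilon)$-approximation in time $O(\frac{n^2r^2}{\epsilon}\log r)$.
\end{theorem}

\begin{proof}
The time is that of $n$ calls to \Price. We may assume $S^*\neq\emptyset$. Let $a\in S^*$ maximize $v=f(\{a\})$. In the reduced instance of $a$, the set $S^*-a$ is feasible and has value $\Opt-v$, and every singleton has value at most $v$. Thus \eqref{eq:main} gives $\Opt-v\le(k+1)g_a(B_a)+(k+\epsilon)v$, that is,
\[ \Opt\ \le\ (k+1)f(B_a+a)+\epsilon v\ \le\ (k+1+\epsilon)f(B_a+a) . \qedhere \]
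\end{proof}

\section{The \textsc{Barrier-Greedy} Algorithm Revisited}\label{sec:barrier}

Theorems~\ref{thm:main} and~\ref{thm:plus} already give the ratios and running times of \cite{BKKV}. In this section, we recover the guarantee for the original algorithm as well, by viewing it as a sequence of calls to \Swap at adaptively chosen prices.

Assume $M>0$ and $0<\epsilon\le\frac12$. \Barrier makes one run for each power $\Omega$ of $1+\epsilon$ in $[M/(1+\epsilon),rM]$ and keeps the best result. Put
\[ T=\frac{\Omega}{k+1},\qquad x=T-f(S),\qquad y=1-\gamma(S) . \]
The \emph{score} of an element $e$ is $(k+1)(y\,w_S(e)-x\,\gamma(e))$, and it is updated whenever $S$ changes. A run starts from $S=\emptyset$ and has at most $\lceil r\ln\frac1\epsilon\rceil$ rounds. Each round makes the exchange of largest gain with respect to the scores, and then deletes elements of non-positive score one at a time until none is left. As in the analysis in \cite{BKKV}, the run stops as soon as $x\le\epsilon T$, without further deletions. Its result is $S$ if $S$ is feasible, and otherwise the better of $S-b$ and $\{b\}$, where $b$ is the last inserted element.

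\begin{theorem}[Badanidiyuru et al.\ \cite{BKKV}]\label{thm:barrier}
\Barrier has ratio $2(k+1)\frac{1+\epsilon}{1-\epsilon}$ and runs in time $O(\frac{nr^2}{\epsilon}\log r\log\frac1\epsilon)$. With $\epsilon/(3k+3)$ in place of $\epsilon$, the ratio is at most $2(k+1+\epsilon)$.
\end{theorem}

\begin{proof}
Consider a run with $\Opt/(1+\epsilon)\le\Omega\le\Opt$. When $x,y>0$, put $\lambda=x/y$ and $\Psi=\lambda\,y^{-1/r}\ge x$. Then $L_\lambda(S)=T$, and the scores are a positive multiple of $u=w_S-\lambda\gamma$. We show that, until the run stops, $y$ stays positive, deletions do not increase $\Psi$, and each exchange multiplies $\Psi$ by at most $e^{-1/r}$. Primes denote values after a step.

For a deletion, $x'\ge x$ and $y'\ge y$. By \eqref{eq:w}, $L_\lambda(S')\ge\lambda+u(S')\ge\lambda+u(S)=T$, which says that $x'\le\lambda y'$. Hence $\Psi'\le\Psi$.

Before an exchange, $u$ is positive on $S$. For $S'=\Swap(S,u)$, Lemma~\ref{lem:swap} with $P=S$ and \eqref{eq:u} give
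\[ r\,\big(L_\lambda(S')-T\big)\ \ge\ u(S^*)-k\,u(S)\ \ge\ \Opt-f(S)-kT\ \ge\ x\ >\ 0 . \]
So $S'\ne S$, and \Swap makes the same exchange as \Barrier if ties are broken alike. The inequality reads $\lambda y'\ge x'+\lambda y/r$. If $x'>\epsilon T$, then $y'>0$ and
\[ \frac{\lambda'}{\lambda}\ \le\ 1-\frac{y}{ry'}\ \le\ e^{-y/(ry')}\ \le\ e^{-1/r}\,(y'/y)^{1/r} , \]
where the last step uses $z\ge1+\ln z$ for $z=y/y'$. Hence $\Psi'\le e^{-1/r}\Psi$.

Initially $\Psi=T$, so some exchange within the allowed rounds achieves $x\le\epsilon T$. At that point $S-b$ is contained in the previous set, which had $y>0$ and so was feasible. Since $f(S-b)+f(\{b\})\ge f(S)\ge(1-\epsilon)T$, the ratio follows.

There are $O(\frac1\epsilon\log r)$ runs of $O(r\log\frac1\epsilon)$ rounds each. An exchange takes $O(nr)$ steps and a deletion takes $O(r)$, and there are no more deletions than exchanges. (A run with a wrong guess may be stopped as soon as $y\le0$, so that $|S|\le r+1$ throughout.)
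\end{proof}

\section{Conclusion}

In this paper, we replaced the barrier function of \cite{BKKV} by a Lagrangian whose price decreases geometrically. One swap per price keeps the Lagrangian above a fixed level, and this gives $\Opt\le(k+1)f(B)+(k+\epsilon)M$. Comparing with the best singleton turns this inequality into the ratio $2k+1+\epsilon$, and enumerating one element turns it into $k+1+\epsilon$.

\end{document}
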